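\documentclass[12pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lneg}[1]{\overline{#1}}

\title{Regular resolution effectively simulates resolution,\\
  one variable at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A resolution refutation is regular if none of its paths resolves twice on
  the same variable, and ordered if all of its paths resolve on variables in
  one fixed order. Either restriction can make refutations exponentially
  larger. Buss and Yolcu showed that regular resolution nevertheless simulates
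  resolution ``effectively,'' that is, after a translation of the formula that
  may depend on a bound on proof size. We give a simpler proof of their
  theorem, using the same translation. The new refutation is built in stages
  that each resolve on a single variable, so it is regular, and even ordered,
  by construction. As a corollary, the known hardness of automating ordered
  resolution follows directly from that of resolution.
\end{abstract}

\noindent
{\small Keywords: \emph{resolution, regular resolution, ordered resolution,
    effective simulation, automatability}}

\section{Introduction}

Regular resolution is exponentially weaker than resolution when the two systems
must refute the same formula~\cite{AJPU07}. An algorithm that searches for
refutations, however, is free to preprocess its input. The following notion,
due to Pitassi and Santhanam, compares proof systems with that freedom taken
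into account. We write $|\Gamma|$ for the number of symbols in a
formula~$\Gamma$.

\begin{definition}[{\cite[Definition~2.5]{PS10}}]\label{def:effective}
  A proof system~$P$ \emph{effectively simulates} a proof system~$Q$ if to
  every formula~$\Gamma$ and every $s \in \mathbb{N}$ one can assign, in time
  polynomial in $|\Gamma| + s$, a formula $f(\Gamma, s)$ with two properties:
  \begin{itemize}
  \item $\Gamma$ and $f(\Gamma, s)$ are equisatisfiable.
  \item If $\Gamma$ has a $Q$-refutation of size at most~$s$, then
    $f(\Gamma, s)$ has a $P$-refutation of size polynomial in $|\Gamma| + s$.
  \end{itemize}
\end{definition}

Resolution is known to be effectively simulated by linear
resolution~\cite{BP07,BJ16} and by clause learning~\cite{HBPV08,BHJ08}. Buss
and Yolcu~\cite[Theorem~3.1]{BY24} added regular resolution to this list. Their
translation attaches a chain of equivalent copies to each variable. From a
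refutation of size~$s$ and height~$h$ in $n$~variables, they obtain a regular
refutation of size at most $6hns$ and height at most~$hn$. To decide which copy
of a variable to use in a clause, they compute its ``irregularity height,'' a
maximum over the paths from that clause to the end of the refutation. They then
show that the premises of each inference ``dominate'' a pair of clauses with
matching copies, and insert ``lowering'' derivations that lead to this pair.
Regularity comes from the way the chosen copies vary along paths.

In this work we keep their translation, along with their use of its $2$-clauses
to rename literals, and replace the rest of the argument. We fix in advance the
order in which variables are resolved on, and each inference of the given
refutation waits for the turn of its variable. At any moment all clauses use
the same copies. Thus there are no copies to choose and no premises to match,
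and regularity is immediate. The translation still depends only on height, the
bounds are at least as good, and the refutation is moreover ordered.

The ingredients of this schedule are familiar from other settings. Eliminating
variables one at a time is the method of Davis and Putnam~\cite{DP60}. Cycling
through the variables is the folklore way to make a branching program
oblivious, and giving fresh names to repeated reads of a variable was used for
ordered binary decision diagrams by Burch~\cite{Bur91}. The proof of the main
result does not rely on any cited theorem.

\section{Preliminaries}

Our conventions follow~\cite{BY24}. Let $[n] \coloneqq \{1, \dots, n\}$. A
\emph{literal} is a variable~$x$ or a negated variable~$\lneg{x}$. A
\emph{clause} is a set of literals, read as a disjunction, and a \emph{formula}
is a set of clauses, read as a conjunction. The empty clause is~$\bot$.

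\begin{definition}
  If the variable~$x$ occurs in neither of the clauses $A$ and~$B$, then
  $A \lor B$ is the \emph{resolvent} of $A \lor x$ and $B \lor \lneg{x}$
  \emph{on}~$x$. A \emph{resolution refutation} of~$\Gamma$ is a list of
  distinct clauses, ending in~$\bot$, each of which is a member of~$\Gamma$ (an
  \emph{initial clause}) or a resolvent of two earlier clauses (its
  \emph{premises}). Its \emph{size} is the length of the list.
\end{definition}

We regard a refutation as a directed graph, with an edge to each noninitial
clause from each of its two premises. The \emph{height} of a clause is the
largest number of edges on a directed path ending at it, and the height of a
refutation is the largest height of its clauses. A clause that contains both
$x$ and~$\lneg{x}$ passes both literals to all of its descendants, so it has no
path to~$\bot$. We assume that such \emph{tautological} clauses have been
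deleted from any given refutation.

\begin{definition}
  A refutation is \emph{regular} if the variables resolved on along each
  directed path are distinct. It is \emph{ordered} if there is a linear order
  of the variables in which they strictly increase along every directed path.
\end{definition}

In particular, every ordered refutation is regular.

\section{Main result}

Let $\Gamma$ have variables $x_1, \dots, x_n$. Using new variables
$x_{n+1}, x_{n+2}, \dots$, define
\begin{equation}\label{eq:f}
  f(\Gamma, h) \coloneqq \Gamma \land \bigwedge_{t \in [hn]}
  \bigl[ (\lneg{x_t} \lor x_{t+n}) \land (x_t \lor \lneg{x_{t+n}}) \bigr].
\end{equation}
The added clauses say that the sequence $x_1, x_2, \dots$ has period~$n$. Hence
$f(\Gamma, h)$ is equisatisfiable with~$\Gamma$, and it is computable in time
polynomial in $|\Gamma| + h$.

\begin{theorem}\label{thm:main}
  If a formula~$\Gamma$ with $n$~variables has a resolution refutation of
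  size~$s$ and height at most~$h$, then $f(\Gamma, h)$ has an ordered
  refutation of size at most $s + 2hn + hns$ and height at most~$hn$.
  Consequently, ordered resolution, and hence regular resolution, effectively
  simulates resolution.
\end{theorem}

\begin{proof}
  Let $\Pi$ be the given refutation. For $C \in \Pi$, set $C^0 \coloneqq C$,
  and obtain $C^t$ from~$C^{t-1}$ by renaming $x_t$ to~$x_{t+n}$. Thus $C^t$ is
  the copy of~$C$ in which each~$x_i$ is replaced by the one variable among
  $x_{t+1}, \dots, x_{t+n}$ whose index is congruent to~$i$ modulo~$n$.

  Form a list of clauses in stages. Stage~$0$ lists the initial clauses
  of~$\Pi$ and the $2hn$ added clauses of~\eqref{eq:f}. For $t = 1, \dots, hn$:
  \begin{quote}
    Stage~$t$ appends each clause~$C^t$, for $C \in \Pi$, that is not yet
    listed and is a resolvent on~$x_t$ of two clauses from earlier stages.
  \end{quote}
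  The list has at most $s + 2hn + hns$ clauses. Since stage~$t$ resolves only
  on~$x_t$ and uses only earlier stages, the derivation is ordered and has
  height at most~$hn$. It remains to see that it reaches~$\bot$.

  Call $C \in \Pi$ \emph{ready at}~$t$ if $C^t$ is listed by the end of
  stage~$t$. For $t \in [hn]$ we have:
  \begin{enumerate}
  \item[(a)] \emph{If $C$ is ready at $t - 1$, then $C$ is ready at~$t$.}
    If $x_t$ does not occur in~$C^{t-1}$, then $C^t = C^{t-1}$. Otherwise $C^t$
    is the resolvent on~$x_t$ of $C^{t-1}$ and one of the added clauses
    $\lneg{x_t} \lor x_{t+n}$ and $x_t \lor \lneg{x_{t+n}}$.
  \item[(b)] \emph{If $C$ is the resolvent on~$x_i$ of clauses $A$ and~$B$ that
    are ready at $t - 1$, and $t \equiv i \pmod{n}$, then $C$ is ready at~$t$.}
    The copy of~$x_i$ in $A^{t-1}$ and~$B^{t-1}$ is~$x_t$, so their resolvent
    on~$x_t$ is~$C^{t-1}$. This clause does not mention~$x_t$, so it
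    equals~$C^t$.
  \end{enumerate}
  The initial clauses are ready at~$0$, and ready clauses stay ready by~(a).
  Any $n$ consecutive stages cover all residues modulo~$n$, so by~(b) a clause
  is ready at most $n$~stages after both of its premises are. By induction
  on~$d$, a clause of height $d \leq h$ is ready at~$dn$. In particular $\bot$
  gets listed, and we cut the list off there.

  Finally, a refutation of size at most~$s$ has height at most~$s$, so
  $f(\Gamma, s)$ meets the requirements of Definition~\ref{def:effective}.
\end{proof}

\begin{remark}
  For $h \geq 1$, the formula of~\cite{BY24} has one copy fewer of each
  variable: it is $f(\Gamma, h - 1)$, with $x_{(h-j)n+i}$ called $W[x_i, j]$.
  Theorem~\ref{thm:main} holds for that formula too. No~$x_t$ with $t > hn$ is
  resolved on, so the clauses that mention such a variable have no path
  to~$\bot$ and can be deleted.
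\end{remark}

Buss and Yolcu~\cite[Question~3.2]{BY24} ask whether the translation can be
made to depend on~$\Gamma$ alone. Our proof also uses the parameter~$h$, and
does not answer this question.

\section{Corollaries}

The consequences drawn in~\cite[Section~4]{BY24} for regular resolution now
hold for ordered resolution as well. The arguments in this section are those of
Buss and Yolcu, applied to Theorem~\ref{thm:main}.

\subsection{Closure under substitutions}

A \emph{substitution}~$\sigma$ replaces variables by literals or truth values.
We write $\Gamma|_\sigma$ for the resulting formula, after removing false
constants and clauses that are true or tautological. A system is \emph{closed
under substitutions} if passing from $\Gamma$ to~$\Gamma|_\sigma$ increases the
minimum refutation size at most polynomially.

Let $\rho$ be the substitution that sends~$x_t$ to the variable~$x_i$ with
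$i \in [n]$ and $i \equiv t \pmod{n}$. It makes the added clauses
of~\eqref{eq:f} tautological. Hence $f(\Gamma, h)|_\rho = \Gamma$, assuming as
we may that $\Gamma$ has no tautological clauses.

\begin{corollary}
  Neither regular nor ordered resolution is closed under substitutions.
\end{corollary}

\begin{proof}
  By~\cite{AJPU07}, there are formulas~$\Gamma_m$ with resolution refutations
  of size~$s_m$ such that $|\Gamma_m| + s_m$ is polynomial in~$m$, while
  regular refutations of~$\Gamma_m$ need superpolynomial size. The formulas
  $f(\Gamma_m, s_m)$ have ordered refutations of polynomial size, and $\rho$
  takes them back to~$\Gamma_m$.
\end{proof}

\subsection{Automatability}

A system~$P$ is \emph{automatable} if some algorithm finds a $P$-refutation of
each unsatisfiable~$\Gamma$ in time polynomial in $|\Gamma|$ and the minimum
size of such a refutation. It is \emph{weakly automatable} if a refutation in
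some fixed, possibly different, system can be found within the same time.

\begin{corollary}\label{cor:automatability}
  Let $P$ be regular or ordered resolution. If $P$ is automatable
  (respectively, weakly automatable), then resolution is too.
\end{corollary}

\begin{proof}
  Weak automatability passes from a system to every system that it effectively
  simulates~\cite[Proposition~2.7]{PS10}. Suppose then that an algorithm
  automates~$P$, and let $s$ be the minimum size of a resolution refutation of
  the input~$\Gamma$. By Theorem~\ref{thm:main}, there is a fixed
  polynomial~$q$ such that the algorithm refutes $f(\Gamma, r)$ within
  $q(|\Gamma| + r)$ steps whenever $r \geq s$. Run it with this time limit for
  $r = 1, 2, \dots$ until it succeeds, which happens for some $r \leq s$. It is
  standard that a resolution refutation of a formula~$\Delta$ can be converted
  in polynomial time into one of~$\Delta|_\sigma$, for any given
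  substitution~$\sigma$. Taking $\sigma = \rho$ yields a resolution refutation
  of~$\Gamma$.
\end{proof}

Atserias and M\"uller~\cite{AM20} showed that if resolution is automatable,
then $\mathsf{P} = \mathsf{NP}$. Bell~\cite{Bel20} extended their proof to
regular and ordered resolution, and Buss and Yolcu deduced the regular case
from the statement of the Atserias--M\"uller theorem alone.
Corollary~\ref{cor:automatability} gives such a deduction in both cases.

\end{document}
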